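# Multivariate shape preserving wavelet thresholding for dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a nonlinear wavelet estimator of a function that is a probability density in $x\in\mathbb R^d$ and a cumulative distribution function in $y\in\mathbb R$. For fixed thresholds it depends on the empirical measure in an order preserving and mass preserving way. It is therefore nonnegative, monotone in $y$ and of total mass one, with no correction step. Its risk obeys a bound of the same form as that of ordinary soft thresholding.

Consider bounded densities, smoothness $0<s\le2$ in $L_r$, and $L_p$ loss with $1\le r\le p<r(2s+d)/d$. The estimator attains the minimax rate $T^{-s/(2s+d)}$ under strong mixing at an explicit polynomial rate, with bounded support required only if $p<2$. Under geometric mixing and bounded support, a data-driven version attains this rate without knowledge of $s$ and $r$. This answers a question of Cosma, Scaillet and von Sachs, and improves their rate by a power of $T$ for spatially inhomogeneous functions.

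*Keywords:* Conditional quantile, strong mixing, shape preserving estimation, wavelet thresholding, B-splines, minimax rate.

*AMS classification:* 62G05, 62G07, 42C40, 41A36.

## 1 Introduction

An estimator of a probability density function (pdf) or of a cumulative distribution function (cdf) should itself be a pdf or a cdf. It should also follow jumps and kinks without being noisy elsewhere. Positive linear smoothers meet the first requirement and wavelet thresholding meets the second. This paper gives one construction that meets both.

Let $(X_t,Y_t)$, $t=1,\dots,T$, come from a stationary process in $\mathbb R^d\times\mathbb R$, and let $f$ be the density of $X_t$. The function to be estimated is
$$F_y(x)=f(x)\,P(Y_t\le y\mid X_t=x).$$
Density estimation is the case of constant $Y_t$.

Cosma, Scaillet and von Sachs (2005), hereafter CSS, estimate $F$ with the positive linear wavelet operators of Dechevsky and Penev (1997, 1998). For $d=1$, their Theorem 1 bounds the risk at resolution $j$, apart from remainder terms, by a multiple of
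$$\omega^1(2^{-j})_p+\omega^2(2^{-j})_p+(2^j/T)^{1/2}.\tag{1.1}$$
Here $\omega^1,\omega^2$ are the first and second $L_p$ moduli of smoothness in $x$. They assume continuity in $y$ and a bound on the joint laws of pairs of observations. Their mixing condition forces $\alpha(t)=O(t^{-a})$ for some $a>2$. In their Section 6 they leave open how to threshold without losing the shape properties.

We solve this problem. The contributions are:

- a modification of soft thresholding that preserves order and mass exactly and is a contraction in every $L_p$, $1\le p<\infty$ (Lemmas 2 and 3);
- a risk bound in which smoothness may be measured in any $L_r$ with $1\le r\le p$, and which has no first order modulus (Theorem 1). It assumes only that $f$ is bounded, that $a>\max(1,p-1)$, and that the support is bounded if $p<2$;
- adaptation to unknown smoothness $s\le2$ under geometric mixing and bounded support, with no logarithmic loss when $p<r(2s+d)/d$ (Theorem 2).

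Two examples with $d=1$ and $L_2$ loss show the gain. Suppose that $\partial_xF_y$ has bounded variation, uniformly in $y$. Then (1.1) gives at best $T^{-1/3}$, and no linear estimator is uniformly faster than $T^{-3/8}$. We obtain the minimax rate $T^{-2/5}$ for $a>4/3$. If only $F_y$ has bounded variation, so that it may jump, (1.1) gives $T^{-1/4}$. We obtain the minimax rate $T^{-1/3}$ for $a>2$.

Without shape constraints, such rates are classical for independent data; see Donoho et al. (1996), Juditsky (1997) and Goldenshluger and Lepski (2014). Under β-type dependence conditions, Tribouley and Viennet (1998) study thresholding, and Viennet (1997) and Dedecker and Merlevède (2017) study linear estimators. What is new here is that the rates of thresholding are reached by an operator that preserves order and mass.

Several other routes lead to valid estimates. One can expand $\sqrt f$ and normalize (Penev and Dechevsky (1997); Aya-Moreno et al. (2018, 2022)). One can project onto the set of densities or use an exponential family (Klopp and Noskov (2026)). These devices do not order the estimates for different $y$. Monotonicity can be restored afterwards, for instance by rearrangement (Chernozhukov et al. (2009)). Hall and Müller (2003) study smoothers that preserve order from the start. The closest nonlinear relative of our operator is total variation denoising (Rudin et al. (1992); Mammen and van de Geer (1997)). It preserves order and mass in its first order form, whereas our construction covers smoothness up to two.

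Section 2 recalls the linear operators. Section 3 constructs the thresholding step, and Section 4 contains the main results. Section 5 treats conditional quantiles and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries on positive wavelet operators

Let $\varphi,\tilde\varphi$ be nonnegative, compactly supported Borel functions on $\mathbb R$ such that, for all $t$,
$$\sum_{i\in\mathbb Z}\varphi(t-i)=\sum_{i\in\mathbb Z}\tilde\varphi(t-i)=1,\qquad \sum_{i\in\mathbb Z}(t-i)\varphi(t-i)=\int u\tilde\varphi(u)\,du.\tag{2.1}$$
Both then have integral one. For example, both may be the linear B-spline $(1-|t|)_+$. We use the same letters for their $d$-fold tensor products. For a finite signed measure $\nu$ and $j\ge0$, put
$$A_j\nu(x)=2^{jd}\sum_{i\in\mathbb Z^d}\varphi(2^jx-i)\int\tilde\varphi(2^ju-i)\,\nu(du).$$
A function $g$ is identified with the measure $g(u)\,du$.

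The kernel of $A_j$ is *doubly stochastic*: it is nonnegative and integrates to one in each variable. Hence $A_j$ preserves order, constants and integrals, and it is a contraction in every $L_p$. By (2.1) it also reproduces affine functions.

With $e_1,\dots,e_d$ the coordinate vectors, the second modulus of smoothness is
$$\omega(g,h)_r=\max_{l\le d}\ \sup_{0<t\le h}\|g(\cdot+2te_l)-2g(\cdot+te_l)+g\|_r .$$
For $d=1$, the next bound is due to Dechevsky and Penev (1997).

**Lemma 1.** *For $1\le r<\infty$ and $g\in L_r(\mathbb R^d)$, we have $\|g-A_jg\|_r\le C\,\omega(g,2^{-j})_r$.*

## 3 Shape preserving thresholding at a single scale

In this section $A$ is any integral operator with a doubly stochastic kernel, and $\tau>0$. Let $\mathcal G$ be the space of bounded integrable Borel functions on $\mathbb R^d$. Clipping and soft thresholding are
$$\mathrm{cl}(z)=\operatorname{med}(z,-\tau,\tau),\qquad \mathrm{st}(z)=z-\mathrm{cl}(z),$$
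where med denotes the median of three numbers.

Ordinary soft thresholding of the detail $g-Ag$ returns $Ag+\mathrm{st}(g-Ag)$. In general this changes the integral of $g$. We instead split $g$ into a bulk $W$ and an excess $g-W$, and smooth only the bulk. The bulk is $g$, clipped so as to lie within $\tau$ of the *smoothed bulk*:
$$W=\operatorname{med}(g,\ AW-\tau,\ AW+\tau)=AW+\mathrm{cl}(g-AW).\tag{3.1}$$
The output is
$$Bg=AW+(g-W)=g-\mathrm{cl}(g-AW)=\operatorname{med}(AW,\ g-\tau,\ g+\tau).\tag{3.2}$$
The first expression shows that mass is preserved. The last one will show that order is preserved.

Equation (3.1) is a form of the metric Winsorizing of robust regression (Huber (1981)). The contraction property below is modelled on those of nonlinear diffusion theory (Brezis and Strauss (1973); Bénilan and Crandall (1991)).

**Lemma 2.** *Let $g,g'\in\mathcal G$ and $1\le p<\infty$.*

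*(a) Equation (3.1) has a solution in $\mathcal G$, and all such solutions give the same $Bg$ almost everywhere. If $g\ge0$, the iterates of (3.1) started at $0$ increase to a solution, which we use to define $Bg$ everywhere.*

*(b) $\int Bg=\int g$. If $0\le g\le g'$, then $0\le Bg\le Bg'$ everywhere.*

*(c) $\|Bg-Bg'\|_p\le\|g-g'\|_p$.*

*(d) If $g\ge0$ vanishes outside a set of measure $v$, then $\|Bg-g\|_p\le(2v)^{1/p}\tau$.*

Although $B$ is defined implicitly, it stays close to soft thresholding. This is the key estimate.

**Lemma 3.** *For $g\in\mathcal G$ we have $Bg=Ag+\mathrm{st}(g-Ag)-e$, where*
$$\|e\|_\infty\le2\tau,\qquad\|e\|_1\le\|\mathrm{st}(g-Ag)\|_1.\tag{3.3}$$
*Consequently, for $G,\xi\in\mathcal G$ and $1\le r\le p<\infty$,*
$$\|B(G+\xi)-G-A\xi\|_p\le6\,\tau^{1-r/p}\|G-AG\|_r^{r/p}+2\,\|(|\xi|-\tau/4)_+\|_p.\tag{3.4}$$

Thus $B$ smooths a small noise $\xi$ as $A$ does, while it nearly leaves the signal $G$ in place.

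## 4 Shape preserving thresholding of multivariate probabilistic functions

Let
$$\hat\mu_y=\frac1T\sum_{t=1}^T\mathbf 1(Y_t\le y)\,\delta_{X_t}.$$
Choose levels $0\le k\le J$ and positive thresholds $\tau_k,\dots,\tau_{J-1}$. Let $B_j$ be the operator (3.2) built from $A_j$ and $\tau_j$. The estimator works from fine to coarse scales:
$$\hat F_y=B_kB_{k+1}\cdots B_{J-1}A_J\hat\mu_y.\tag{4.1}$$
For $k=J$ this is the linear estimator of CSS, without smoothing in $y$.

**Proposition 1.** *For every sample and every $x$, the function $y\mapsto\hat F_y(x)$ is nonnegative, nondecreasing and right-continuous, and it vanishes for $y<\min_tY_t$. Moreover*
$$\int\hat F_y(x)\,dx=\frac1T\sum_{t=1}^T\mathbf 1(Y_t\le y).$$
*This remains true when the levels and thresholds are chosen from the data, provided they do not depend on $y$.*

From now on we assume $f\le M$. We write
$$\sigma_j=(2^{jd}/T)^{1/2},\qquad\omega(h)_r=\sup_y\omega(F_y,h)_r .$$
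For $0<s\le2$, the Nikol'skiĭ class $\mathcal F(s,r)$ consists of those $F$ with $f\le M$ and $\omega(h)_r\le Lh^s$ for all $h>0$. No regularity in $y$ is required, and the singularities of $F_y$ may move with $y$.

Our risk is
$$R_p(\hat F)=\sup_y\big(\mathbb E\|\hat F_y-F_y\|_p^p\big)^{1/p}.$$
It dominates the $L_p(\mathscr L_q)$ risk of CSS for $q\le p$. When $p\ge2$ this includes their whole range $q\le2$.

Constants $C$ may depend on $d,\varphi,\tilde\varphi,p,M$ and on the mixing constants. They may also depend on the diameter of the support when it is assumed bounded, and on $s,r,L$ in statements about $\mathcal F(s,r)$.

### 4.1 A bound that holds for every sample

The noise enters only through the *linear* statistics
$$\xi_j=\xi_{j,y}=A_jA_{j+1}\cdots A_J(\hat\mu_y-F_y).$$

**Proposition 2.** *Let $1\le p<\infty$ and $r_j\in[1,p]$. For every sample and every $y$,*
$$\begin{aligned}\|\hat F_y-F_y\|_p\le{}&\|\xi_k\|_p+\|F_y-A_JF_y\|_p\\&+\sum_{j=k}^{J-1}\Big\{6\,\tau_j^{1-r_j/p}\|F_y-A_jF_y\|_{r_j}^{r_j/p}+2\,\|(|\xi_{j+1}|-\tau_j/4)_+\|_p\Big\}.\end{aligned}$$

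### 4.2 Estimation from polynomially mixing data

Put $Z_t=(X_t,Y_t)$. The strong mixing coefficient $\alpha(t)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\sigma(Z_u,u\le0)$ and $E'\in\sigma(Z_u,u\ge t)$.

**Assumption 1.** The process is strictly stationary, $f\le M$, and $\alpha(t)\le C_0t^{-a}$ for all $t\ge1$, where $a>\max(1,p-1)$. If $p<2$, the support of $f$ is bounded.

**Lemma 4.** *Let $1\le p<\infty$ and let Assumption 1 hold. For all $y$, $0\le j\le J$ and $0<\tau\le1$,*
$$\mathbb E\|(|\xi_j|-\tau)_+\|_p^p\le C\sigma_j^{2a}\tau^{p-2a}.$$
*If $\sigma_j\le1$, then also $\mathbb E\|\xi_j\|_p^p\le C\sigma_j^p$.*

**Theorem 1.** *Let $1\le r\le p<\infty$ and let Assumption 1 hold.*

*(i) If $2^{kd}\le T$ and all thresholds lie in $(0,1]$, the estimator (4.1) satisfies*
$$R_p(\hat F)\le C\Big\{\sigma_k+\omega(2^{-J})_p+\sum_{j=k}^{J-1}\Big[\tau_j^{1-r/p}\,\omega(2^{-j})_r^{r/p}+\tau_j\,(\sigma_j/\tau_j)^{2a/p}\Big]\Big\}.\tag{4.2}$$

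*(ii) Let $0<s\le2$ and*
$$p\,(d+sr/a)<r\,(2s+d).\tag{4.3}$$
*Choose $k$ with $2^k\le T^{1/(2s+d)}<2^{k+1}$, and put $\tau_j=\sigma_j(2^{js}\sigma_j)^{r/(2a-r)}$. Let $J$ be the first $j\ge k$ with $\tau_j>1$. Then, uniformly over $F\in\mathcal F(s,r)$,*
$$R_p(\hat F)\le C\,T^{-s/(2s+d)}.$$

For $L$ and $M$ large enough, no estimator has a better rate than that in (ii), even with independent data and constant $Y_t$. This is the classical lower bound for density estimation; see Donoho et al. (1996) and Goldenshluger and Lepski (2014).

For $d=1$ and $s>1/r$, the best rate of a linear estimator is $T^{-s'/(2s'+1)}$ with $s'=s-1/r+1/p$ (Donoho et al. (1996), Theorem 1). In that setting, when $r<p$, no tuning or sharper analysis of the CSS estimator can give (ii).

*Remark 1.* For $k=J$, the bound (4.2) is (1.1) without the first order modulus. Condition (4.3) holds for all large $a$ whenever $p<r(2s+d)/d$.

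*Remark 2.* CSS assume that $\mathbb E|G(Z_0)G(Z_t)|\le C(\mathbb E|G(Z_0)|)^2$ for all bounded centred $G$. This fails when $X_t=Y_{t-1}$ and $(Y_0,Y_1)$ has a bounded density. To see this, take $t=1$ and $G(x,y)=\mathbf 1_I(x)-\mathbf 1_I(y)$, where $I$ is a short interval around a Lebesgue point with $f>0$. The two sides have orders $|I|$ and $|I|^2$. Theorem 1 does not use this assumption, so it applies to such time series.

*Remark 3.* Under their assumptions, CSS also treat cases that we do not: $p\ge1+a$, moments $q>p$, some unbounded densities, and unbounded support when $p<2$.

### 4.3 Adaptation to unknown smoothness

**Assumption 2.** The process is strictly stationary, $f\le M$ has bounded support, and $\alpha(t)\le e^{-ct}$ for all $t\ge1$ and some $c>0$.

In this subsection $k_0$ is the largest integer with $2^{k_0}\le T^{1/(4+d)}$, and $J$ is the largest integer with $2^{Jd}\le T/\log^4T$.

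**Lemma 5.** *Let $1\le p<\infty$ and let Assumption 2 hold. There is a constant $C_1$ such that, for large $T$, the following holds on an event $\Omega$ with $P(\Omega^c)\le T^{-2p}$. For all $y$, all $k_0\le j\le J$ and all $\tau\ge0$,*
$$\|\xi_j\|_\infty\le C_1\sigma_j\log T,\qquad\|(|\xi_j|-\tau)_+\|_p\le C_1\sigma_j\,e^{-\tau/(C_1\sigma_j)}.$$

We consider two estimators. Each involves a constant $K$, and neither uses $s$, $r$ or $L$.

The first, $\hat F^{\mathrm{fix}}$, is (4.1) with $k=k_0$ and $\tau_j=K\sigma_j\log T$.

For the second, let $\hat F^{(k)}$ be (4.1) with thresholds $\tau_j=K(j-k+1)\sigma_j$. Let $\hat k$ be the smallest $k\in\{k_0,\dots,J\}$ such that
$$\sup_y\|\hat F^{(k)}_y-\hat F^{(l)}_y\|_p\le4K\sigma_l\quad\text{for all }l\in\{k,\dots,J\}.$$
This is the method of Lepski (1991), which Juditsky (1997) used for choosing thresholds. Proposition 1 applies to both estimators. We now place the supremum over $y$ inside the expectation:
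$$\bar R_p(\hat F)=\big(\mathbb E\sup_y\|\hat F_y-F_y\|_p^p\big)^{1/p}.$$

**Theorem 2.** *Let $1\le p<\infty$ and let Assumption 2 hold. Fix $K\ge K_0$, where $K_0$ does not depend on $s,r,L$. For every $0<s\le2$ and $1\le r\le p$, the following bounds hold for large $T$, uniformly over $F\in\mathcal F(s,r)$.*

*(i) $\bar R_p(\hat F^{\mathrm{fix}})\le C\,T^{-\gamma}\log^2T$, where*
$$\gamma=\begin{cases}\dfrac s{2s+d}&\text{if }pd\le r(2s+d),\\[2mm]\dfrac{s-d/r+d/p}{2(s-d/r)+d}&\text{if }pd>r(2s+d)\text{ and }s>d/r,\\[2mm]\dfrac{sr}{pd}&\text{if }pd>r(2s+d)\text{ and }s\le d/r.\end{cases}$$

*(ii) If $pd<r(2s+d)$, then $\bar R_p(\hat F^{(\hat k)})\le C\,T^{-s/(2s+d)}$.*

*Here $C$ may also depend on $K$.*

The three exponents are those known for unconstrained estimation from independent data (Donoho et al. (1996); Goldenshluger and Lepski (2014)). In (i), a single order and mass preserving operator reaches all of them up to logarithms. In (ii), one integer is chosen from the data. The estimate is still a valid pdf-cdf, but we do not claim that it depends monotonically on the sample.

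## 5 Statistical application: conditional quantiles

Suppose $Y_t\in[0,1]$. By Proposition 1, $\hat F(y\mid x)=\hat F_y(x)/\hat F_1(x)$ is a cdf on $[0,1]$. Where the denominator vanishes we use the uniform cdf instead.

Let $\hat Q(u,x)$ be its quantile function, and let $Q(u,x)$ be the true conditional quantile. The estimated quantile curves never cross. Put
$$D(x)=\int_0^1|\hat Q(u,x)-Q(u,x)|\,du .$$

**Corollary 1.** *For $1\le p<\infty$, we have $(\mathbb E\|fD\|_p^p)^{1/p}\le2R_p(\hat F)$.*

Under their respective assumptions, Theorems 1 and 2 therefore give the same rates for conditional quantiles in this loss. No conditional density needs to exist. For a stationary series $(Y_t)$, the choice $X_t=(Y_{t-1},\dots,Y_{t-d})$ is allowed.

## 6 Conclusion

Positive wavelet smoothing can be combined with thresholding without giving up order or mass. Under the conditions of Theorem 1(ii) or Theorem 2(ii), this costs at most a constant factor in the minimax risk.

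Our results are limited to smoothness $s\le2$, which is the approximation order of the operators $A_j$, and to $r\ge1$. We do not claim that the mixing conditions are minimal. We have not studied the speed of the iteration (3.1) or the finite sample behaviour of the estimator. Section 3 uses only double stochasticity, so it may also be useful for other smoothers.

## References

Aya-Moreno, C., Geenens, G. and Penev, S. (2018). Shape-preserving wavelet-based multivariate density estimation. *J. Multivariate Anal.*, 168:30–47.

Aya-Moreno, C., Geenens, G. and Penev, S. (2022). Hellinger–Bhattacharyya cross-validation for shape-preserving multivariate wavelet thresholding. arXiv:2204.13854.

Bénilan, P. and Crandall, M. G. (1991). Completely accretive operators. In *Semigroup Theory and Evolution Equations*, 41–75. Dekker.

Brezis, H. and Strauss, W. A. (1973). Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan*, 25:565–590.

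Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*, 96:559–575.

Cosma, A., Scaillet, O. and von Sachs, R. (2005). Multivariate wavelet-based shape preserving estimation for dependent observations. Discussion Paper 0516, Institut de statistique, Université catholique de Louvain.

Dechevsky, L. and Penev, S. (1997). On shape preserving probabilistic wavelet approximators. *Stochastic Anal. Appl.*, 15:187–215.

Dechevsky, L. and Penev, S. (1998). On shape preserving wavelet estimators of cumulative distribution functions and densities. *Stochastic Anal. Appl.*, 16:423–462.

Dedecker, J. and Merlevède, F. (2017). Density estimation for $\tilde\beta$-dependent sequences. *Electron. J. Stat.*, 11:981–1021.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.*, 10:689–701.

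Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.*, 24:508–539.

Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields*, 159:479–543.

Hall, P. and Müller, H.-G. (2003). Order-preserving nonparametric regression, with applications to conditional distribution and quantile function estimation. *J. Amer. Statist. Assoc.*, 98:598–608.

Huber, P. J. (1981). *Robust Statistics*. Wiley.

Juditsky, A. (1997). Wavelet estimators: adapting to unknown smoothness. *Math. Methods Statist.*, 6:1–25.

Klopp, O. and Noskov, F. (2026). Density estimation on compact manifolds under intrinsic spectral block variation. arXiv:2608.12637.

Lepski, O. (1991). Asymptotically minimax adaptive estimation I. *Theory Probab. Appl.*, 36:682–697.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.*, 25:387–413.

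Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, 273–292. IMS.

Nikol'skiĭ, S. M. (1975). *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer.

Penev, S. and Dechevsky, L. (1997). On non-negative wavelet-based density estimators. *J. Nonparametr. Stat.*, 7:365–394.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Rudin, L. I., Osher, S. and Fatemi, E. (1992). Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268.

Tribouley, K. and Viennet, G. (1998). $L_p$ adaptive density estimation in a β-mixing framework. *Ann. Inst. H. Poincaré Probab. Statist.*, 34:179–208.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields*, 107:467–492.

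# APPENDICES

## A Proofs for Sections 2 and 3

**Lemma 1.** The operator $A_j$ is a product of $d$ contractions $A^{(l)}$, each acting on one coordinate. Hence $\|g-A_jg\|_r\le\sum_l\|g-A^{(l)}g\|_r$.

Put $h=2^{-j}$. At the point $x$, the kernel of $A^{(l)}$ is a probability density with mean $x_l$, supported within distance $Ch$ of $x_l$. Taylor's formula gives
$$|G-A^{(l)}G|(x)\le Ch\int_{|t|\le Ch}|\partial_l^2G(x+te_l)|\,dt,$$
so that $\|G-A^{(l)}G\|_r\le Ch^2\|\partial_l^2G\|_r$. Apply this to the Steklov mean
$$G(x)=\int_0^1\!\!\int_0^1\Big\{2g\big(x+\tfrac12h(u+v)e_l\big)-g\big(x+h(u+v)e_l\big)\Big\}\,du\,dv .$$
It satisfies $\|g-G\|_r\le\omega(g,h)_r$ and $\|\partial_l^2G\|_r\le9h^{-2}\omega(g,h)_r$. Finally, $\|g-A^{(l)}g\|_r\le2\|g-G\|_r+\|G-A^{(l)}G\|_r$. □

**Lemma 2.** *Existence.* Let $\Gamma_g(W)$ be the right side of (3.1). It is nondecreasing in both $g$ and $W$.

First let $g\ge0$. Put $W_0=0$ and $W_{n+1}=\Gamma_g(W_n)$. Since $W_1=\min(g,\tau)\ge0$, the sequence increases. Each $W_{n+1}$ lies between $g$ and $AW_n$, so it is integrable and at most $\sup g$.

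For $z\ge0$ we have $\mathrm{cl}(g-z)\le g-\min(z,\tau)$. Since $A$ preserves integrals,
$$0\le\int W_{n+1}-\int W_n=\int\mathrm{cl}(g-AW_n)\le\int g-\int\min(AW_n,\tau).$$
Together with $AW_n\le\sup g$, this gives
$$\int W_n=\int AW_n\le\max(1,\tau^{-1}\sup g)\int g .$$
By monotone convergence, the limit $W^g$ belongs to $\mathcal G$ and solves (3.1).

For general $g$, put $\bar W=W^{|g|}$. Then $\Gamma_g(\bar W)\le\bar W$ and $\Gamma_g(-\bar W)\ge\Gamma_{-|g|}(-\bar W)=-\bar W$. The iterates started at $-\bar W$ therefore increase to a solution lying between $-\bar W$ and $\bar W$.

*Part (c) and uniqueness.* Let $W,W'\in\mathcal G$ be solutions for $g,g'$. Write $\delta g=g-g'$ and $\delta W=W-W'$. The function cl is nondecreasing and 1-Lipschitz. So there is a function $\theta$ with values in $[0,1]$ such that
$$\mathrm{cl}(g-AW)-\mathrm{cl}(g'-AW')=\theta\,(\delta g-A\delta W).$$
By (3.1) and (3.2),
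$$\delta W=\theta\,\delta g+(1-\theta)A\delta W,\qquad Bg-Bg'=(1-\theta)\,\delta g+\theta A\delta W .$$
Convexity gives, pointwise,
$$|\delta W|^p+|Bg-Bg'|^p\le|\delta g|^p+|A\delta W|^p .$$
Integrating and using $\|A\delta W\|_p\le\|\delta W\|_p<\infty$ proves (c). The case $g=g'$ completes (a).

*Part (b).* The first expression in (3.2) gives $\int Bg=\int g$. If $0\le g\le g'$, induction on $n$ gives $0\le W^g\le W^{g'}$. The last expression in (3.2) then gives $0=B0\le Bg\le Bg'$.

*Part (d).* The function $\rho=g-Bg=\mathrm{cl}(g-AW^g)$ has integral zero. It satisfies $|\rho|\le\tau$ and $\rho_+\le\min(g,\tau)$. Hence $\|\rho\|_1=2\int\rho_+\le2v\tau$, and $\|\rho\|_p^p\le2v\tau^p$. □

**Lemma 3.** Put $R=g-Ag$ and $O=g-W$. Then $g-AW=R+AO$, so
$$O=\mathrm{st}(R+AO),\qquad Bg=g-\mathrm{cl}(R+AO).$$
The stated decomposition therefore holds with $e=\mathrm{cl}(R+AO)-\mathrm{cl}(R)$, and $|e|\le2\tau$.

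The functions cl and st are nondecreasing and add up to the identity. So $e$ and $O-\mathrm{st}(R)$ never have opposite signs, and their sum is $AO$. Therefore
$$\|e\|_1+\|O-\mathrm{st}(R)\|_1=\|AO\|_1\le\|O\|_1\le\|O-\mathrm{st}(R)\|_1+\|\mathrm{st}(R)\|_1 .$$
All terms are finite, and (3.3) follows.

For (3.4), first assume $|\xi|\le\tau/4$. Put $D=G-AG$ and $\eta=\xi-A\xi$, so that $|\eta|\le\tau/2$. Taking $g=G+\xi$ gives
$$B(G+\xi)-G-A\xi=\{\mathrm{cl}(\eta)-\mathrm{cl}(D+\eta)\}-e .$$
The term in braces is at most $\min(|D|,2\tau)$ in absolute value. Its $L_p$ norm is thus at most $2\tau^{1-r/p}\|D\|_r^{r/p}$. By (3.3),
$$\|e\|_p^p\le(2\tau)^{p-1}\int(|D|-\tau/2)_+\le(2\tau)^{p-1}(\tau/2)^{1-r}\|D\|_r^r\le4^p\tau^{p-r}\|D\|_r^r .$$
This proves (3.4) when $|\xi|\le\tau/4$.

In general, replace $\xi$ by $\operatorname{med}(\xi,-\tau/4,\tau/4)$. Since $A$ and $B$ are contractions, the left side of (3.4) changes by at most $2\|(|\xi|-\tau/4)_+\|_p$. □

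## B A deviation inequality for strongly mixing sequences

The next lemma controls all coefficients of one level at once. It is what removes the need for an assumption on joint laws. Its first inequality is of a known type (Rio (2017), Chapter 1). The use of gaps at many scales in Step 3 follows an idea of Merlevède et al. (2009).

**Lemma 6.** *Let $(Z_t)$ be strictly stationary with $\alpha(t)\le C_0t^{-a}$ and $a>1$. Let $(g_i)$ be countably many nonnegative measurable functions with $\sum_ig_i\le1$ and $\mathbb Eg_i(Z_0)\le\mu$. Put $S_i=\sum_{t=1}^T\{g_i(Z_t)-\mathbb Eg_i(Z_0)\}$. Then, for $x>0$,*
$$\sum_i\mathbb ES_i^2\le CT,\qquad\sum_i\mathbb E(|S_i|-x)_+\le CT\big\{x^{-a}+(T\mu)^{a-1}x^{1-2a}\big\},$$
*where $C$ depends only on $a$ and $C_0$.*

*Proof.* We may assume that the family is finite. We use the covariance inequality of Dehling and Philipp (1982, Lemma 2.2). Let $U,V$ be bounded random elements of a separable real Hilbert space, whose σ-fields have mixing coefficient $\alpha$. Then
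$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le c_0\,\alpha\,\operatorname{ess\,sup}\|U\|\,\operatorname{ess\,sup}\|V\|,\tag{B.1}$$
with an absolute constant $c_0$.

*Step 1: variances.* Let $c_i(t)=\operatorname{Cov}(g_i(Z_0),g_i(Z_t))$ and $v_i=T\sum_{t\in\mathbb Z}|c_i(t)|$. Then $\mathbb ES_i^2\le v_i$ and $|c_i(t)|\le\mathbb Eg_i(Z_0)\le\mu$.

Apply (B.1) to the vectors $(\operatorname{sign}(c_i(t))\,g_i(Z_0))_i$ and $(g_i(Z_t))_i$, which have Euclidean norm at most one. This gives $\sum_i|c_i(t)|\le C(1+|t|)^{-a}$. Hence, for any set $I$ of indices,
$$\sum_{i\in I}v_i\le CT\sum_{t\in\mathbb Z}\min\{|I|\mu,(1+|t|)^{-a}\}\le CT\min\{1,(|I|\mu)^{1-1/a}\}.$$
This proves the first assertion. Taking $I=\{i:v_i>z\}$ also gives
$$\#\{i:v_i>z\}\le CT^a\mu^{a-1}z^{-a}.\tag{B.2}$$

*Step 2: decoupling two vectors.* For real random variables, the stop-loss distance is
$$\zeta(U,U')=\sup_{c\in\mathbb R}|\mathbb E(U-c)_+-\mathbb E(U'-c)_+|.$$
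It satisfies the triangle inequality. It does not increase when the same independent variable is added to both arguments.

Let $(U_i)$ and $(V_i)$ be random vectors with mixing coefficient $\alpha$, such that $\sum_i|U_i|\le b$ and $\sum_i|V_i|\le b$. Let $(V_i^*)$ be a copy of $(V_i)$ independent of $(U_i)$. We claim that
$$\sum_i\zeta(U_i+V_i,\,U_i+V_i^*)\le c_0\,\alpha\,b.\tag{B.3}$$
Put $\chi_u(z)=\mathbf 1(z<u)-\mathbf 1(z<0)$, so that $\|\chi_u\|_2^2=|u|$. From $(u+v-c)_+=\int\mathbf 1(z<u)\mathbf 1(c-z<v)\,dz$ we get
$$(u+v-c)_+-(u-c)_+-(v-c)_++(-c)_+=\int\chi_u(z)\chi_v(c-z)\,dz .$$
Fix numbers $c_i$ and signs $\varepsilon_i$. In a direct sum of copies of $L_2(\mathbb R)$, consider $\mathbf U=(\varepsilon_i\chi_{U_i})_i$ and $\mathbf V=(\chi_{V_i}(c_i-\cdot))_i$. Both have norm at most $\sqrt b$, and the last identity gives
$$\sum_i\varepsilon_i\{\mathbb E(U_i+V_i-c_i)_+-\mathbb E(U_i+V_i^*-c_i)_+\}=\mathbb E\langle\mathbf U,\mathbf V\rangle-\langle\mathbb E\mathbf U,\mathbb E\mathbf V\rangle .$$
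Apply (B.1) and take the supremum over the $c_i$ and $\varepsilon_i$. This proves (B.3).

*Step 3: decoupling the sample.* Fix an integer $m\ge1$, and $\ell_0\ge0$ with $4^{\ell_0+1}m\ge T$. For $0\le\ell\le\ell_0$, the $\ell$-blocks are the intervals of integers $(n4^{\ell+1}m,(n+1)4^{\ell+1}m]$, $n\in\mathbb Z$.

For each $\ell\le\ell_0$, delete the last $2^\ell m$ integers of every $\ell$-block. The remaining set $\mathcal C$ is periodic, with density $\rho\ge1-\sum_{\ell\ge0}2^{-\ell-2}=1/2$.

Let $S_i^u$ be the part of the sum $S_i$ with $t+u\in\mathcal C$. The average of $S_i^u$ over one period of shifts $u$ is $\rho S_i$. By convexity,
$$(|S_i|-x)_+\le2\operatorname{Average}_u(|S_i^u|-x/2)_+.\tag{B.4}$$

Fix $u$. Split $S_i^u$ into pieces according to the $\ell$-block that contains $t+u$. Let $S_i^{u,\ell}$ be the sum of independent copies of these pieces. Put $S_i^{u,\ell_0+1}=S_i^u$, regarded as a single piece.

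In passing from $\ell+1$ to $\ell$, each piece splits into at most four parts, which are more than $2^\ell m$ apart in time. If a piece involves $n$ times, the vector of any of its subsums has $\ell_1$ norm at most $2n$. Three applications of (B.3) therefore make its parts independent, at a cost of at most $6c_0n\,\alpha(2^\ell m)$. Summing over pieces and levels gives
$$\sum_i\zeta(S_i^u,S_i^{u,0})\le6c_0T\sum_{\ell\ge0}\alpha(2^\ell m)\le CTm^{-a}.$$
All these sums are centred, and $(|z|-c)_+=(z-c)_++(z+c)_+-z-c$ for $c\ge0$. Hence
$$\sum_i\mathbb E(|S_i^u|-x/2)_+\le\sum_i\mathbb E(|S_i^{u,0}|-x/2)_++CTm^{-a}.\tag{B.5}$$

*Step 4: the independent sums.* Let $\theta=a+1$. If $x<8\theta$, the second assertion follows from $\sum_i|S_i|\le2T$. Otherwise take $m=\lfloor x/(8\theta)\rfloor$.

Then $S_i^{u,0}$ is a sum of independent centred variables bounded by $b=x/(2\theta)$, and its variance is at most $v_i$. Bennett's inequality gives
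$$P(|S_i^{u,0}|>z)\le2\{ev_i/(bz)\}^{z/b}.$$
If $v_i\le x^2/(4e\theta)$ and $z\ge x/2$, the base is at most one and the exponent is at least $\theta$. Integrating over $z\ge x/2$ then gives $\mathbb E(|S_i^{u,0}|-x/2)_+\le Cx(v_i/x^2)^\theta$. In every case this expectation is also at most $v_i/(2x)$.

Since $1<a<\theta$, the counting bound (B.2) now yields
$$\sum_i\mathbb E(|S_i^{u,0}|-x/2)_+\le Cx\sum_i\min\{v_i/x^2,(v_i/x^2)^\theta\}\le CT^a\mu^{a-1}x^{1-2a}.$$
Combine this with (B.4) and (B.5). □

## C Proofs for Section 4

**Proposition 1.** The map $y\mapsto\hat\mu_y$ is a nondecreasing, right-continuous step function, and it vanishes for $y<\min_tY_t$. The operators $A_J$ and $B_j$ preserve zero, order and mass, by Lemma 2(b). The argument is made for a fixed sample, so the levels and thresholds may depend on that sample. □

**Proposition 2.** Put $u_J=A_J\hat\mu_y$, $u_j=B_ju_{j+1}$ and $\Delta_j=\|u_j-F_y-\xi_j\|_p$. Then $\Delta_J=\|A_JF_y-F_y\|_p$. Since $\xi_j=A_j\xi_{j+1}$ and $B_j$ is a contraction,
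$$\Delta_j\le\Delta_{j+1}+\|B_j(F_y+\xi_{j+1})-F_y-A_j\xi_{j+1}\|_p .$$
Bound the last term by (3.4) and sum over $j$. Finally, $\|u_k-F_y\|_p\le\Delta_k+\|\xi_k\|_p$. □

**A representation of the noise.** Fix $j\le J$ and put $n=T2^{-jd}=\sigma_j^{-2}$. The adjoints $A_l^*$ also have doubly stochastic kernels. So the functions
$$h_i=A_J^*\cdots A_{j+1}^*\,\tilde\varphi(2^j\cdot-i)$$
satisfy $h_i\ge0$, $\sum_ih_i=1$ and $\int h_i=2^{-jd}$. Each $h_i$ is supported within distance $C2^{-j}$ of $2^{-j}i$.

Let $g_i(Z_t)=h_i(X_t)\mathbf 1(Y_t\le y)$, and define $S_i$ as in Lemma 6. Then $\mathbb Eg_i(Z_0)\le M2^{-jd}$ and
$$\xi_j(x)=n^{-1}\sum_iS_i\,\varphi(2^jx-i).$$
By Jensen's inequality, for convex $\phi\ge0$,
$$\int\phi(\xi_j)\,dx\le2^{-jd}\sum_i\phi(S_i/n).\tag{C.1}$$

**Lemma 4.** For $p>1$ and $z\ge0$,
$$(z-x)_+^p=p(p-1)\int_x^\infty(u-x)^{p-2}(z-u)_+\,du .$$
Apply Lemma 6 with $T\mu=Mn$. The resulting integrals converge because $p-1<a<2a-1$. For $0<x\le n$ we obtain
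$$\sum_i\mathbb E(|S_i|-x)_+^p\le CT\{x^{p-1-a}+n^{a-1}x^{p-2a}\}\le CTn^{a-1}x^{p-2a}.$$
For $p=1$ this follows directly from Lemma 6. Taking $x=n\tau$ and using (C.1) gives the first assertion.

Lemma 6 and (C.1) also give $\mathbb E\|\xi_j\|_2^2\le C\sigma_j^2$. For $p\ge2$, the second assertion now follows from
$$|\xi_j|^p\le2^p\{\sigma_j^{p-2}\xi_j^2+(|\xi_j|-\sigma_j)_+^p\}.$$
For $p<2$ it follows from Hölder's inequality, since $\xi_j$ vanishes outside a fixed bounded set. □

**Theorem 1.** For (i), take $r_j=r$ in Proposition 2. Then apply Minkowski's inequality and Lemmas 1 and 4, noting that $\sigma_{j+1}=2^{d/2}\sigma_j$.

For (ii), note that $r\le p<1+a<2a$. The thresholds satisfy $\tau_j^{2a-r}=\sigma_j^{2a}2^{jsr}$. Hence
$$b_j:=\tau_j^{1-r/p}2^{-jsr/p}=\tau_j(\sigma_j/\tau_j)^{2a/p},$$
and the $j$th summand of (4.2) is at most $Cb_j$. The sequence $b_j$ is geometric, with
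$$p\log_2\frac{b_{j+1}}{b_j}=\frac{(p-r)(ad+sr)}{2a-r}-sr=\frac{p(ad+sr)-ar(2s+d)}{2a-r}.$$
This is negative by (4.3). Next, $0\le F_y\le M$ and $\tau_J>1$, so
$$\omega(2^{-J})_p\le(4M)^{1-r/p}\,\omega(2^{-J})_r^{r/p}\le C2^{-Jsr/p}\le Cb_J .$$
Thus $R_p(\hat F)\le C(\sigma_k+b_k)$. Finally, $\sigma_k$, $2^{-ks}$, $\tau_k$ and $b_k$ are all of order $T^{-s/(2s+d)}$. □

**Lemma 5.** We use Theorem 2 of Merlevède et al. (2009). Let $(U_t)$ be stationary and centred, with $|U_t|\le1$ and $\alpha(t)\le e^{-ct}$. Put $w=\sum_{t\in\mathbb Z}|\operatorname{Cov}(U_0,U_t)|$. Then, for $T\ge2$ and $x>0$,
$$P\Big(\Big|\sum_{t=1}^TU_t\Big|\ge x\Big)\le2\exp\Big(-\frac{c'x^2}{Tw+1+x\log^2T}\Big),\tag{C.2}$$
where $c'>0$ depends only on $c$.

Fix $j\in\{k_0,\dots,J\}$. Since the support is bounded, all nonzero $S_i$ have their indices in a fixed set of size $N$, where $2^{jd}\le N\le C2^{jd}$. For large $T$ we have $\log N\ge C^{-1}\log T$ and $\sqrt n\ge\log^2T$.

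Let $I$ be a subset of this index set, of size $\kappa\ge1$, and put $\Lambda=\log(eN/\kappa)$. The function $\sum_{i\in I}g_i$ takes values in $[0,1]$ and has mean at most $C\kappa/N$. For its centred version,
$$Tw\le CT\sum_{t\ge0}\min(\kappa/N,e^{-ct})\le C\kappa n\Lambda .$$
For $\lambda\ge1$, inequality (C.2) therefore gives
$$P\Big(\Big|\sum_{i\in I}S_i\Big|\ge\lambda\kappa\sqrt n\,\Lambda\Big)\le2e^{-c''\lambda\kappa\Lambda},$$
with $c''>0$ independent of $\lambda$. There are at most $e^{\kappa\Lambda}$ sets of size $\kappa$, and $\kappa\Lambda\ge\log N$. So for large $\lambda$, the union of these events over all $I$ has probability at most $2N^{2-c''\lambda}$. The same holds if $(-\infty,y]$ is replaced by any Borel set.

Using the quantiles of $Y_0$, choose at most $2T+2$ open or closed half-lines, including $\emptyset$ and $\mathbb R$, with the following property. Every $(-\infty,y]$ lies between two of them whose probabilities differ by at most $1/T$. Since $h_i\ge0$, the value of $|\sum_{i\in I}S_i|$ at $y$ exceeds the larger of its values at these two half-lines by at most one.

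Take a union bound over these half-lines and over $j$, and choose $\lambda$ large. With probability at least $1-T^{-2p}$,
$$\Big|\sum_{i\in I}S_i\Big|\le2\lambda\kappa\sqrt n\,\Lambda\quad\text{for all }I,\ y,\ j .$$
On this event the $\kappa$th largest of the numbers $S_i/n$ is at most $2\lambda\sigma_j\log(eN/\kappa)$. The same is true of the numbers $-S_i/n$. The case $\kappa=1$ gives the first assertion. For the second, (C.1) gives
$$\|(|\xi_j|-\tau)_+\|_p^p\le C\int_0^1\{2\lambda\sigma_j\log(e/v)-\tau\}_+^p\,dv\le C\sigma_j^p\,e^{-\tau/(2\lambda\sigma_j)}.\qquad\square$$

**Theorem 2.** By Lemma 2(c), every estimator considered satisfies $\|\hat F_y\|_p\le\|A_J\hat\mu_y\|_p\le T$. So $\Omega^c$ contributes at most $C/T$ to $\bar R_p$. We work on $\Omega$, where all the bounds below are uniform in $y$.

Let $k_1$ be the largest integer with $2^{k_1}\le T^{1/(2s+d)}$. Then $k_1\ge k_0$ and $J-k_1\to\infty$. Put
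$$\beta_j=\sigma_j^{1-r/p}2^{-jsr/p}.$$
This sequence is geometric with ratio $2^{\{pd-r(2s+d)\}/(2p)}$. Both $\beta_{k_1}$ and $\sigma_{k_1}$ are of order $T^{-s/(2s+d)}$. As in the proof of Theorem 1,
$$\omega(2^{-J})_p\le C2^{-Jsr/p}\le C(T^{-1}\log^4T)^{sr/(pd)}.\tag{C.3}$$

*Part (i).* For large $K$, Lemma 5 gives $\|\xi_{j+1}\|_\infty\le\tau_j/4$, so the excess noise terms in Proposition 2 vanish. Apply that proposition to the intermediate function $u_{k_1}$, taking $r_j=r$ or $r_j=p$ at each level. For the remaining levels $k_0\le j<k_1$, Lemma 2(c) and (d) give
$$\|u_j-F_y\|_p\le\|u_{j+1}-F_y\|_p+\|B_jF_y-F_y\|_p\le\|u_{j+1}-F_y\|_p+C\tau_j .$$
Together these yield
$$\|\hat F^{\mathrm{fix}}_y-F_y\|_p\le C\log T\Big[\sigma_{k_1}+\sum_{j=k_1}^{J-1}\min\{\beta_j,\omega(2^{-j})_p\}\Big]+C\,\omega(2^{-J})_p .$$
In all three cases $\gamma\le s/(2s+d)<1/2$, and the sum has $O(\log T)$ terms. It is therefore enough to show that each minimum is at most $CT^{-\gamma}$, and that $\omega(2^{-J})_p\le C(T^{-1}\log^4T)^\gamma$.

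- If $pd\le r(2s+d)$, then $\beta_j\le\beta_{k_1}$ for $j\ge k_1$. Also $sr/(pd)\ge\gamma$, so (C.3) suffices.
- If $pd>r(2s+d)$ and $s\le d/r$, then $\beta_j$ increases. It is at most its value at $2^{jd}=T$, which is $T^{-\gamma}$. Again (C.3) suffices.
- If $pd>r(2s+d)$ and $s>d/r$, then $\beta_j\le T^{-\gamma}$ as long as $2^j\le T^{1/(2s-2d/r+d)}$. For larger $j$, and for $j=J$, use the embedding $\omega(h)_p\le Ch^{s-d/r+d/p}$ (Nikol'skiĭ (1975), Chapter 6).

*Part (ii).* By Lemma 5, the noise terms of Proposition 2 for $\hat F^{(k)}$ add up to at most
$$C_1\sigma_k+2C_1\sum_{j\ge k}\sigma_{j+1}\exp\Big(-\frac{K(j-k+1)}{2^{2+d/2}C_1}\Big).$$
This is at most $K\sigma_k$ for $K\ge K_0$, where $K_0$ depends only on $C_1$ and $d$.

Now $\beta_j$ decreases geometrically, and $sr/(pd)>s/(2s+d)$. For $k\ge k_1$, the other terms of Proposition 2 therefore add up to at most
$$C\sum_{j\ge k}(j-k+1)\beta_j+C\,\omega(2^{-J})_p\le C_2\,\sigma_{k_1}.$$
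Let $k_2$ be the first level $k\ge k_1$ with $K\sigma_k\ge C_2\sigma_{k_1}$. Then $k_2-k_1$ is bounded, so $k_2\le J$ for large $T$.

For every $l\in\{k_2,\dots,J\}$ we have $\sup_y\|\hat F_y^{(l)}-F_y\|_p\le2K\sigma_l$. Hence $k_2$ satisfies the condition that defines $\hat k$, and so $\hat k\le k_2$. It follows that
$$\sup_y\|\hat F_y^{(\hat k)}-F_y\|_p\le4K\sigma_{k_2}+2K\sigma_{k_2}\le CT^{-s/(2s+d)}.\qquad\square$$

## D Proof for Section 5

**Corollary 1.** We have $f=F_1$. Also $\hat F(y\mid x)\hat F_1(x)=\hat F_y(x)$, even where $\hat F_1(x)=0$. Hence
$$f(x)\{\hat F(y\mid x)-F(y\mid x)\}=\hat F(y\mid x)\,(F_1-\hat F_1)(x)+(\hat F_y-F_y)(x).$$
The $L_1$ distance between two quantile functions equals the $L_1$ distance between their cdfs. Since $0\le\hat F(y\mid x)\le1$, we get
$$f(x)D(x)\le|\hat F_1-F_1|(x)+\int_0^1|\hat F_y-F_y|(x)\,dy .$$
Minkowski's inequality completes the proof. □
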